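\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Round-optimal Schedules for Irregular Allgather without Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many communication rounds are needed to allgather $n$ indivisible blocks in a fully connected, $1$-ported, bidirectional network of $p$ processors, when a message carries one block and the initial distribution is known to all processors. If the blocks start on $s<p$ processors, the answer is exactly $n-1+\ceiling{\log_2(p/s)}$, however unevenly they are distributed. The classical bound for $n$-block broadcast is the case $s=1$. Optimal schedules are obtained from a ring whose order is permuted by the Gray code in every round. After one scan of the $p$ block counts, a processor computes its part without communication, using $O(\log p)$ preprocessing steps and $O(1)$ word operations per round. We also treat inputs of $m_r$ units, $m$ in total, with messages of at most $c\le m$ units. If some input is smaller than $c$, the optimum lies between $\floor{m/c}+D-1$ and $\ceiling{m/c}+D+2$, where $D=\ceiling{\log_2(p/\sigma)}$ and $\sigma=\sum_r\min(1,m_r/c)$. Otherwise a plain ring is optimal. Unlike the circulant pattern of Tr\"aff's irregular allgather algorithm, our communication patterns depend on the distribution.
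\end{abstract}

\section{Introduction}

In the \emph{irregular allgather} problem, each of $p$ processors starts with some number $n_r\ge0$ of indivisible blocks, and every processor has to obtain all $n=\sum_r n_r\ge1$ blocks. As in the \textsf{MPI\_Allgatherv} operation, all processors know all counts $n_r$. The network is fully connected and $1$-ported. In one round, a processor may send one block that it holds to some processor, and receive one block from a possibly different processor. Data are copied but never encoded. We call a processor with $n_r>0$ a \emph{source}, and ask how the optimal number of rounds depends on the distribution $(n_r)$.

The two extreme cases are understood. With a single source the optimum is $n-1+\ceiling{\log_2p}$. This is attained on hypercubes~\cite{JH89} and, by several different constructions, for all $p$~\cite{BKS00,Jia09,KC95,TR08}. When every processor is a source, the pipelined ring of Tr\"aff et al.~\cite{Ring10} takes the optimal $n-\min_r n_r$ rounds. Neither method settles the case of $s$ sources with $1<s<p$. Broadcasting from one source after the other takes $n+s(\ceiling{\log_2p}-1)$ rounds, and a fixed directed ring takes at least $\max(p-1,\,n+\ceiling{p/s}-2)$.

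Our question comes from the irregular allgather algorithm of Tr\"aff~\cite{T22}. It runs $p$ optimal broadcasts at once on a common circulant graph, with schedules that each processor computes by itself. The computation was later accelerated from $O(\log^3p)$ to $O(\log p)$ steps per broadcast schedule~\cite{T24}. The algorithm cuts every input into the same number of pieces, and packs pieces from all sources into each message. Packing is identified in~\cite{T22} as the likely cause of the slowdown measured for large inputs with several processes per node. The algorithm also always spends $\ceiling{\log_2p}-1$ extra rounds on its pipeline, as if there were only one source. It is natural to ask whether either cost is necessary.

Related problems have been studied in other models. Khuller, Kim and Wan~\cite{KKW06} solve multi-source broadcast within an additive constant when every source has one block and a processor cannot send and receive at the same time. Bermond et al.~\cite{BGRV98} study gossiping with bounded messages in the telephone model, with one item at every processor. For irregular inputs, Jocksch et al.~\cite{J20} give a rank reordering heuristic, and Yang~\cite{Y27} determines the optimal bandwidth in a fluid model. We know of no earlier determination of the number of rounds for general distributions.

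We show that for $s<p$ sources the optimum is $n-1+\ceiling{\log_2(p/s)}$ (Theorem~\ref{thm:exact}). The individual counts are thus irrelevant. In particular, $n$ rounds suffice as soon as half of the processors contribute, even if one of them has nearly all the blocks. When a message may hold up to $c$ data units, we determine the optimum within four rounds on every instance (Theorem~\ref{thm:bounded}). For one block per message, optimal schedules can be evaluated locally in constant time per round, after a scan of the counts and logarithmic preprocessing (Theorem~\ref{thm:local}).

The idea of letting two processors act as one is due to Ganesan and Seshadri~\cite{GS05} and Jia~\cite{Jia09}, who apply it once, to the non-root vertices of a hypercube. Our new ingredient is to have the sources receive their own blocks back. Then sources can be split as well, and the step can be iterated, starting from a ring.

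\section{The Schedule Construction}
\label{sec:construction}

Rounds are numbered from $1$. The sources are numbered $i=0,\ldots,s-1$, with indices taken modulo $s$, and we put $d=\ceiling{\log_2(p/s)}$.

We state the lower bound in a form that also covers larger messages. Let processor $r$ start with $m_r$ indivisible units, let $m=\sum_r m_r$, and allow any $c$ or fewer units in a message, for an integer $c$ with $1\le c\le m$. Define
\[
\sigma=\sum_{r=0}^{p-1}\min(1,m_r/c),\qquad D=\ceiling{\log_2(p/\sigma)}.
\]
For $c=1$ the units are the blocks, and $m=n$, $\sigma=s$, $D=d$.

\begin{lemma}\label{lem:lower}
If $\sigma<p$, every allgather schedule has at least $\floor{m/c}+D-1$ rounds.
\end{lemma}

\begin{proof}
Let $h_r(t)$ be the number of units held by processor $r$ after round $t$, and let $\Phi(t)=\sum_r\min(c,h_r(t))$. Then $\Phi(0)=c\sigma$. In round $t+1$, processor $r$ sends at most $\min(c,h_r(t))$ units, so $\Phi(t+1)\le2\Phi(t)$. Hence $\Phi(D-1)\le2^{D-1}c\sigma<cp$. After round $D-1$, some processor therefore holds at most $c-1$ units. It needs at least $\ceiling{(m-c+1)/c}=\floor{m/c}\ge1$ further rounds.
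\end{proof}

Until Section~\ref{sec:bounded}, a message is one block. Number the blocks $0,\ldots,n-1$ in the order of their sources, and for every integer $t$ define
\[
y^i_t=(n_0+\cdots+n_i-1+t)\bmod n .
\]
Source $i$ starts with the blocks $y^i_{1-n_i},\ldots,y^i_0$. We call $y^i_0=y^i_n$ its \emph{kept block}. The definition gives
\begin{equation}\label{eq:shift}
y^i_{t-n_i}=y^{i-1}_t .
\end{equation}

An \emph{echo schedule} is a schedule in which every non-source receives every block, and every source receives every block except possibly its kept block. A source thus has to receive its other blocks although it already holds them. In an echo schedule a processor may send to itself, which uses both its send and its receive operation for that round.

\begin{lemma}\label{lem:ring}
On the $s$ sources alone, there is an echo schedule with $n-1$ rounds.
\end{lemma}

\begin{proof}
In round $t=1,\ldots,n-1$, source $i$ sends $y^i_{t-n_i}$ to source $i-1$. By~\eqref{eq:shift}, source $i$ receives $y^i_t$ in round $t$. The block it sends is its own if $t\le n_i$, and was received in round $t-n_i<t$ otherwise. The received blocks $y^i_1,\ldots,y^i_{n-1}$ are all blocks but the kept one.
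\end{proof}

This is the pipelined ring of~\cite{Ring10}, run for longer than allgather requires. The extra messages make the following step possible.

\begin{lemma}\label{lem:split}
Suppose there is an echo schedule with $T$ rounds on $P$ processors, and let $P\le P'\le2P$. Then there is an echo schedule with $T+1$ rounds for the same sources on $P'$ processors.
\end{lemma}

\begin{proof}
Choose any $P'-P$ processors, and replace each chosen processor $v$ by a pair $v',v''$. Member $v'$ gets the input of $v$, and $v''$ gets nothing. Each member has a register for one block. If $v$ is a source, the register of $v'$ initially contains the kept block. All other registers are initially empty.

We maintain that the two members together hold everything that $v$ holds after the same number of rounds. In round $t\le T$, let the \emph{sender} be a member that holds the block sent by $v$ in this round, or either member if $v$ sends nothing. The other member is the \emph{receiver}. The sender performs the send operation of $v$, and the receiver performs the receive operation of $v$. At the same time, the receiver empties its register by sending its content, if any, to the sender. The block that arrives for $v$, if any, is then placed in the receiver's register. Each member sends at most once and receives at most once. This also holds if $v$ sends to itself, since that message goes from the sender to the receiver.

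In round $T+1$, the two members exchange the contents of their registers. Thus every block that ever enters a register is sent to the other member. Consequently both members receive every block that $v$ receives, and if $v$ is a source, $v''$ also receives the kept block.
\end{proof}

Let $s<p$, so that $s2^{d-1}<p\le s2^d$. Start from Lemma~\ref{lem:ring}, double the number of processors $d-1$ times by Lemma~\ref{lem:split}, and apply the lemma once more to reach $p$ processors. Omit any messages from a processor to itself. The result is an allgather schedule with $n-1+d$ rounds, which matches Lemma~\ref{lem:lower} for $c=1$. This proves our first theorem.

\begin{theorem}\label{thm:exact}
In a fully connected, $1$-ported network of $p$ processors, let $n$ blocks be distributed in any known way such that exactly $s$ processors have at least one block, $1\le s<p$. With one block per message, the minimum number of rounds for allgather is
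\[
n-1+\ceiling{\log_2(p/s)}.
\]
\end{theorem}

\subsection{An explicit allgather algorithm}
\label{sec:explicit}

In the recursive construction, the partners of a processor depend on the earlier choices of other pairs. We now give optimal schedules in closed form, with a separate correctness proof. We first take $p=s2^d$ with $d\ge1$, and write $T=n-1+d$.

Each source has a \emph{group} of $2^d$ processors. These have fixed \emph{addresses} $u\in\{0,1\}^d$, and the source has address $0$. In each round they also occupy \emph{positions} $e\in\{0,1\}^d$, initially $e=u$. A word $e=e_1\cdots e_d$ is identified with the binary number whose most significant bit is $e_1$. Let $\lambda(e)$ be the largest $\ell$ with $e_\ell=1$, and let $\lambda(0)=0$. The Gray code map is
\[
\Gamma(e)=e\oplus\floor{e/2},
\]
where $\oplus$ is bitwise exclusive or. It is a bijection and preserves the location of the first $1$.

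Fix a group $i$, and write $\delta=n_i$ and $y_t=y^i_t$. Put
\[
j=\begin{cases}\delta-1&\text{if }\delta\le\min(d,n-2),\\ d&\text{otherwise,}\end{cases}
\qquad K=2^{d-j}.
\]
The positions $e<K$ form the \emph{core}. The other positions form the \emph{segments} $C_1,\ldots,C_j$, where $C_k$ consists of the words that begin with $0^{k-1}1$. Algorithm~\ref{alg:gray} gives the schedule. Block indices are capped at the end of the pipeline, as in~\cite{T22}.

\begin{algorithm}
\caption{The schedule for address $u$ in group $i$. Positions refer to group $i$ unless stated otherwise. In parallel with sending, the processor receives the block sent to its position, if any.}
\label{alg:gray}
\begin{algorithmic}[1]
\State $e\gets u$
\For{$t=1,\ldots,n-1+d$}
  \If{$e=0$}
    \If{$t<n$} send $y_{t-\delta}$ to position $2^d-1$ of group $i-1$
    \ElsIf{$t<n+j$} send $y_0$ to position $2^d-1$
    \Else\ send $y_{n-1}$ to position $K-1$
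    \EndIf
  \ElsIf{$t>\lambda(e)$}
    \If{$e<K$} send $y_{\min(t-1-\lambda(e),\,n-1)}$ to position $e-1$
    \ElsIf{$e=K$ and $t\ge n+j$} send $y_n$ to position $2^d-1$
    \Else\ send $y_{\min(t-\lambda(e),\,n)}$ to position $e-1$
    \EndIf
  \EndIf
  \State $e\gets\Gamma(e)$
  \If{$j<d$ and $e<K$ and $t\ge\delta$} $e\gets e\oplus(K/2)$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The schedule is $1$-ported. For $t<n$, the messages follow one directed cycle through the positions of all groups. For $n\le t<n+j$, the group forms a cycle by itself. For $t\ge n+j$, the core forms one cycle and the segments, if there are any, form another.

A processor never leaves its segment or the core. Within $C_k$, the last $h=d-k$ bits $w$ of its position change by the bijection
\[
G(w_1\cdots w_h)=(w_1\oplus1)(w_2\oplus w_1)\cdots(w_h\oplus w_{h-1}).
\]
The same holds for the last $h=d-j$ bits in the core, after every round $t\ge\delta$. The next lemma describes the effect of this motion.

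\begin{lemma}\label{lem:gray}
Let $2^h$ processors occupy the positions $w\in\{0,1\}^h$. Let $x_A,\ldots,x_B$ be blocks, $A\le B$, and let position $0$ hold $x_A$ at the start of round $A+1$. Suppose that in every round $t$ with $A<t\le B+h$:
\begin{enumerate}
\item position $1^h$ receives $x_{\min(t,B)}$;
\item every position $w\ne0$ with $t-1-\lambda(w)\ge A$ sends $x_{\min(t-1-\lambda(w),B)}$ to position $w-1$;
\item afterwards, the processor in position $w$ moves to position $G(w)$.
\end{enumerate}
Then the following hold.
\begin{itemize}
\item[(a)] At the start of each such round, every position $w$ with $t-1-\lambda(w)\ge A$, including $w=0$, holds $x_{\min(t-1-\lambda(w),B)}$.
\item[(b)] For $A\le a\le B$, all processors hold $x_a$ after round $\min(a+1,B)+h$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $h=0$ is immediate, so let $h\ge1$. Let $L_\ell=\{w:\lambda(w)=\ell\}$. For $\ell\ge1$, the set $L_\ell$ consists of the $2^{\ell-1}$ words $v10^{h-\ell}$, and their destinations $L_\ell-1$ are the words $v01^{h-\ell}$. If $\ell<h$, then $G$ maps both kinds of words into $L_{\ell+1}$. Comparing sizes, we get
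\[
G(1^h)=0,\qquad G(L_0)=L_1,\qquad G\bigl(L_\ell\cup(L_\ell-1)\bigr)=L_{\ell+1}\quad(1\le\ell<h).
\]
By the assumptions and the first identity, position $0$ holds $x_a$ at the start of round $a+1$, for $A\le a\le B$.

Let $a<B$. For $1\le\ell\le h$, the positions $L_\ell$ send $x_a$ to $L_\ell-1$ in round $a+1+\ell$. The other two identities show by induction on $\ell$ that the positions $L_\ell$ hold $x_a$ at the start of that round. Since $L_h\cup(L_h-1)$ contains all positions, all processors hold $x_a$ after round $a+1+h$.

For the last block, we claim that for $0\le k\le h$, all positions with $\lambda(w)\le k$ hold $x_B$ at the start of round $B+1+k$. This is true for $k=0$. Suppose it is true for some $k<h$. In round $B+1+k$, each of these positions other than $0$ sends $x_B$ to $w-1$, and position $1^h$ receives $x_B$. Afterwards, $x_B$ is held in all positions whose last $h-k$ bits are equal. The map $G$ takes these onto the positions with $\lambda(w)\le k+1$, which proves the claim. Together, the two cases give (a) and (b).
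\end{proof}

\begin{lemma}\label{lem:correct}
Let $p=s2^d$ with $d\ge1$. If $n\ge d+2$, or if no source has $2\le n_i\le n-2$, then Algorithm~\ref{alg:gray} is a correct allgather schedule. In a group with $j<d$, this remains true if the source discards its initial copies of all blocks other than $y_0$ before round $\delta$.
\end{lemma}

\begin{proof}
We check that every block to be sent is either initial data of the sender or scheduled to reach it in an earlier round, and that all blocks reach all processors. Correctness then follows by induction on the rounds. By~\eqref{eq:shift}, position $2^d-1$ receives $y_t$ from group $i+1$ in every round $t<n$.

\emph{The segments.} For $e=0^{k-1}1w\in C_k$ we have $\lambda(e)=k+\lambda(w)$. We claim that the largest position of $C_k$ receives $y_{\min(t-k+1,n)}$ in every round $t\ge k$. For $k\ge2$, this block comes from the smallest position of $C_{k-1}$. For $k=1$, it comes from group $i+1$ if $t<n$, from position $0$ if $n\le t<n+j$ (as $y_0=y_n$), and from position $K$ if $t\ge n+j$.

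The processor that receives $y_1$ in round $k$ moves to $w=0$. Hence Lemma~\ref{lem:gray} applies with
\[
h=d-k,\qquad x_t=y_{t-k+1},\qquad A=k,\qquad B=n+k-1,
\]
and $B+h=T$. By (a), position $e$ holds $y_{\min(t-\lambda(e),n)}$ whenever $t>\lambda(e)$. This is the block it sends, also for $e=K$ and $t\ge n+j$, because $\lambda(K)=j$. By (b), all processors of $C_k$ hold $y_1,\ldots,y_n$ after round $T$.

\emph{The core when $j=d$.} The core consists of the source. In the rounds $d<t\le T$ it receives $y_{t-d}$ from position $1$, so it obtains all blocks. In a round $t<n$ it sends $y_{t-\delta}$, which is its own block if $t\le\delta$. If $\delta<t<n$, then $\delta\le n-2$, and $j=d$ forces $\delta>d$. The block then arrived in round $t-\delta+d<t$. From round $n$ on, the source sends its own block $y_0$.

\emph{The core when $j=\delta-1<d$.} The source occupies position $0$ in rounds $1,\ldots,\delta$ and sends its own blocks. No other core position sends in these rounds. In every round $t>j$, position $K-1$ receives $y_{\min(t-j,n-1)}$. For $t<n+j$ this block comes from position $K$, or from group $i+1$ if $j=0$. Later it comes from position $0$. For $e=0^jw\ne0$ we have $\lambda(e)=j+\lambda(w)$. Hence Lemma~\ref{lem:gray} applies with
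\[
h=d-j,\qquad x_t=y_{t-j},\qquad A=j,\qquad B=n-1+j,
\]
and again $B+h=T$. By (b), all core processors obtain $y_0,\ldots,y_{n-1}$. Part (a) justifies all sends from nonzero positions. It also justifies the sends from position $0$ for $\delta\le t<n$, where $y_{t-\delta}=x_{t-1}$, and for $t\ge n+j$, where $y_{n-1}=x_B$.

There remain the sends of $y_0=x_A$ in the rounds $n\le t<n+j$. These occur only if $2\le\delta\le n-2$, in which case $n\ge d+2$ by assumption. By (b), the whole core holds $y_0$ after round $A+1+h=d+1<n$, as required. From round $\delta$ on, this argument used no initial block of the source other than $y_0$.
\end{proof}

\paragraph{Few blocks.}
Lemma~\ref{lem:correct} leaves the case where $n\le d+1$ and some source has $2\le n_i\le n-2$. Then all sources have $n_i\le n-2$. Put $d'=n-2$, so that $2\le d'<d$. With $d'$ in place of $d$, Algorithm~\ref{alg:gray} is correct on $s2^{d'}$ processors, and all groups have $j<d'$.

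In this smaller schedule, every non-source must hold a block after round $d'$, since only $n-1$ rounds remain. The number of processors holding a block must therefore double in each of the first $d'$ rounds. In these rounds, every such processor sends, and it sends to a processor that holds nothing. So at the start of round $d'$, the processors holding a block are exactly those that send in this round. By Algorithm~\ref{alg:gray}, they are the processors in even positions. Each non-source among them has one block. The sources have received nothing, and by Lemma~\ref{lem:correct} they need only their kept blocks. Thus each even position needs only the block that it is about to send, and the odd positions need nothing.

Regard the $s2^d$ processors as $2^{d-d'}$ copies of the smaller system, where the first $d-d'$ address bits give the number of the copy. Run rounds $1,\ldots,d'-1$ in copy $0$, which contains the sources. Then, for $k=0,\ldots,d-d'-1$, use one round in which every even position in each copy $\kappa<2^k$ sends its block to the corresponding processor in copy $\kappa+2^k$. Positions do not change in these rounds. Finally, run the remaining $n$ rounds in all copies. The total is $(d'-1)+(d-d')+n=T$.

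\paragraph{Arbitrary $p$.}
Call two processors of a group \emph{twins} if their addresses differ only in the last bit. We have $\Gamma(e\oplus1)=\Gamma(e)\oplus1$, and for $j<d$ the test $e<K$ does not depend on the last bit. Twins therefore always occupy positions $2b$ and $2b+1$ for some $b$. In Algorithm~\ref{alg:gray}, position $2b+1$ sends only to $2b$, and $2b$ receives only from $2b+1$. (The rounds $t\ge n+j$ occur only if $j<d$, when $K$ is even.) In the copying rounds above, only one twin communicates.

In every round, a pair of twins thus sends at most one message to other processors and receives at most one from them. A single processor can therefore play both twins. For $s2^{d-1}<p\le s2^d$, we assign address $u=2a+b$ of group $i$, where $b\in\{0,1\}$, to processor
\begin{equation}\label{eq:assign}
i+sa+bs2^{d-1}\quad\text{if this number is less than }p,\qquad i+sa\quad\text{otherwise.}
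\end{equation}
Every processor plays one address or one pair of twins, and source $i$ plays address $0$ of group $i$. This gives an explicit schedule with $T$ rounds for every instance of Theorem~\ref{thm:exact}.

\subsection{Example}

Table~\ref{tab:p12} shows Algorithm~\ref{alg:gray} for $p=12$ and three sources with $2$, $1$ and $1$ blocks. Here $n=4$ and $d=2$. Group $0$ has $j=1$, and the other groups have $j=0$. The schedule takes five rounds, whereas four blocks from a single root would take seven. In the last round, processor $0$ receives its own block $0$. This message can be dropped for $p=12$. For $p=24$ it is needed in the second copy, where the counterpart of processor $0$ starts with block $1$ only.

\begin{table}[ht]
\centering
\caption{Receive schedule for $p=12$. For readability, address $u$ of group $i$ is labeled $4i+u$. An entry $b_f$ means that block $b$ is received from processor $f$.}
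\label{tab:p12}
\medskip
\begin{tabular}{l|cccc|cccc|cccc}
\toprule
Processor & 0&1&2&3&4&5&6&7&8&9&10&11\\
Input & $0,1$&&&&$2$&&&&$3$&&&\\
\midrule
Round 1 & &&&$2_4$&&&&$3_8$&&&&$0_0$\\
Round 2 & &$2_3$&$3_7$&&&$0_{11}$&$2_4$&&&$1_0$&$3_8$&\\
Round 3 & $3_2$&$1_0$&$2_3$&$0_5$&$3_7$&$2_4$&$1_9$&$2_6$&$0_{11}$&$3_8$&$2_1$&$3_{10}$\\
Round 4 & $2_1$&$0_3$&$1_0$&$3_2$&$1_6$&$3_4$&$3_7$&$0_5$&$2_{10}$&$0_8$&$0_{11}$&$1_9$\\
Round 5 & $0_1$&$3_0$&$0_3$&$1_2$&$0_5$&$1_6$&$0_7$&$1_4$&$1_9$&$2_{10}$&$1_{11}$&$2_8$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An irregular reduce-scatter algorithm}

In irregular reduce-scatter, every processor has an operand for each of $n$ blocks. The $p$ operands of a block must be combined by an associative, commutative operator, and the result must reach a prescribed \emph{owner} of the block. We use time reversal, as in~\cite{T24}.

Take an allgather schedule with the owners as sources, and delete all messages whose receiver already holds the block. The messages for each block form a spanning tree rooted at its owner, with rounds increasing away from the root. Reversing time and all message directions gives a reduction along these trees.

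Conversely, suppose each message of a reduce-scatter schedule carries a partial result for one block. Every operand must reach its owner through a chain of messages for that block, in increasing rounds. Reversing these chains gives an allgather schedule. Theorem~\ref{thm:exact} now yields the following.

\begin{corollary}
For $n$ blocks with $s<p$ distinct owners, a general associative and commutative operator, and one partial result per message, irregular reduce-scatter takes exactly $n-1+\ceiling{\log_2(p/s)}$ rounds in a fully connected, $1$-ported network.
\end{corollary}

\subsection{The allgather algorithm for bounded messages}
\label{sec:bounded}

We return to inputs of $m_r$ units and messages of at most $c$ units. A message may now combine units from several inputs. Apart from rounding, the algorithm of~\cite{T22} takes $m/c-1+\ceiling{\log_2p}$ rounds at this message size, which exceeds Lemma~\ref{lem:lower} by about $\log_2\sigma$.

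If all $m_r\ge c$, the pipelined ring~\cite{Ring10} is optimal. Each processor passes on its own units and then the received ones, $c$ per round, until its successor has everything. It never runs short, since it starts with at least $c$ units. This takes $\ceiling{(m-\min_r m_r)/c}$ rounds, which the processor with the smallest input needs in any case.

Assume now that some $m_r<c$, that is, $\sigma<p$. One could gather the small inputs into full blocks and then apply Theorem~\ref{thm:exact}, but this may pay the logarithmic term twice. We overlap the two steps by means of the following property.

\begin{lemma}\label{lem:start}
In the schedule constructed for Theorem~\ref{thm:exact}, the messages of rounds $1,\ldots,d-1$ form $s$ vertex-disjoint trees of $2^{d-1}$ processors each, one rooted at each source.
\end{lemma}

\begin{proof}
Before the last application of Lemma~\ref{lem:split}, the schedule has $s2^{d-1}$ processors and $(d-1)+(n-1)$ rounds. A non-source needs $n$ messages, so all these processors hold a block after round $d-1$. A pair holds everything that the processor it replaces holds. In the final schedule, at least $s2^{d-1}$ processors therefore hold a block after round $d-1$. This number starts at $s$ and at most doubles per round. Hence in each of these rounds, every processor with a block sends to a processor without one.
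\end{proof}

We also need an order of the processors in which small inputs do not cluster. It is given by the one-dimensional case of Steinitz's rearrangement argument. Call $w_r=\min(1,m_r/c)$ the \emph{weight} of processor $r$.

\begin{lemma}\label{lem:order}
The processors can be ordered such that the first has a nonempty input, and any $k$ consecutive processors with fewer than $c$ units in total satisfy $k<2^{D+1}$.
\end{lemma}

\begin{proof}
Let $\mu=\sigma/p$, so that the numbers $w_r-\mu$ sum to zero. Build the order from left to right. If the sum of $w_r-\mu$ so far is at most $0$, append a remaining processor with $w_r\ge\mu$. Otherwise append one with $w_r<\mu$. Such a processor always exists, the first one has positive weight, and all partial sums lie in $[-\mu,1-\mu]$. Any $k$ consecutive processors thus have total weight at least $k\mu-1$. If they have fewer than $c$ units, their total weight is less than $1$, so $k<2/\mu\le2^{D+1}$.
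\end{proof}

Concatenate the inputs in this order, and cut the result into $n=\ceiling{m/c}$ blocks of $c$ units, the last possibly shorter. A processor is a \emph{head} if it has the first unit of some block. The first processor is a head. A \emph{team} consists of a head and the non-heads that follow it before the next head.

All units of the non-heads in a team belong to the last block begun by their head, so there are fewer than $c$ of them. By Lemma~\ref{lem:order}, a team has at most $2^{D+1}$ members. Its total weight is less than $2$, so there are more than $\sigma/2$ teams.

The algorithm starts with two preparatory rounds. When a processor \emph{hands over} units, it sends them and is then regarded as no longer having them.
\begin{enumerate}
\item Every head but the first hands over to the preceding head the fewer than $c$ units that come before its own first block start. Now every block lies within one team. All blocks of a team, except possibly the last, lie entirely at its head.
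\item In every team with at least two members, call the last block \emph{shared}. Pair up the members, leaving out one non-head if their number is odd. In each pair, one member hands over its part of the shared block to the other. In the pair containing the head, the head is the one that hands over.
\end{enumerate}
Each shared block is now spread over at most $2^D$ non-heads of its team, and these have no other data.

Define an instance with $n$ indivisible blocks as follows. Every head that still has blocks is a source with these blocks. Every shared block has a source of its own, with only this block. A team of one member contributes one source, and a larger team contributes one or two. So the number $s$ of sources satisfies $\sigma/2<s\le p$, and $d=\ceiling{\log_2(p/s)}\le D+1$.

If $d=0$, use $D$ further rounds of pairwise handing over to collect every shared block at one processor. Then all processors are sources, and Lemma~\ref{lem:ring} completes the allgather. The total is $2+D+(n-1)$ rounds.

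If $d\ge1$, use $D-(d-1)\ge0$ further rounds of pairwise handing over. They leave each shared block spread over at most $2^{d-1}$ processors. Take the schedule of Lemma~\ref{lem:start} for the instance just defined, and assign its $p$ roles to the processors as follows. Each head with blocks plays its source. The holders of a shared block play members of the tree rooted at the source of that block. The remaining roles are assigned arbitrarily. This is possible because the trees are disjoint and have $2^{d-1}$ members each, and the sets of holders are disjoint and contain no heads.

In the first $d-1$ rounds, the tree of a shared block would only copy this block to its members. Replace these messages by a recursive-doubling allgather of the parts of the block among the same $2^{d-1}$ processors. This also takes $d-1$ rounds, and every message is part of one block. The other trees proceed unchanged. After these rounds, every processor holds what its role requires, and the rest of the schedule runs unchanged. The total number of rounds is
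\[
2+(D-d+1)+(n-1+d)=n+D+2 .
\]
Together with Lemma~\ref{lem:lower}, this proves the following theorem.

\begin{theorem}\label{thm:bounded}
In a fully connected, $1$-ported network of $p$ processors, let the known input sizes be $m_r$ units, with sum $m$, and let a message carry at most $c$ units, $1\le c\le m$. Suppose that some $m_r<c$, and let $\sigma=\sum_r\min(1,m_r/c)$. The minimum number $R$ of rounds for allgather satisfies
\[
\floor{m/c}+\ceiling{\log_2(p/\sigma)}-1\;\le\;R\;\le\;\ceiling{m/c}+\ceiling{\log_2(p/\sigma)}+2 .
\]
\end{theorem}

\section{Implementation of the Schedule Computation}

We now show how a processor evaluates the schedule of Section~\ref{sec:explicit}. We count operations on words of $O(\log(n+p))$ bits, namely arithmetic, shifts, bitwise operations and counting trailing zeros. The results of this section are complexity bounds, and we report no measurements.

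A scan of the counts in $O(p)$ time yields three arrays: a numbering of the processors with the sources first, its inverse, and the prefix sums of the $n_i$. With these arrays, the parameters of any group, any block index $y^i_t$, and the assignment~\eqref{eq:assign} and its inverse take constant time. For a broadcast from a given root, the arrays are not needed.

Algorithm~\ref{alg:gray} updates the position $e$ of a processor in constant time. It sends to one of the positions $e-1$, $2^d-1$, $K-1$, and receives from one of the positions $e+1$, $0$, $K$, in its own or an adjacent group. The tests in the algorithm determine which position it is, whether a block is sent, and the index of the block. It remains to find the address of the processor in that position.

The map $\Gamma$ is linear over $\mathrm{GF}(2)$. For each group let $\beta_1=0$ and
\[
\beta_{t+1}=\begin{cases}\beta_t\oplus\Gamma^{-t}(K/2)&\text{if }j<d\text{ and }t\ge\delta,\\ \beta_t&\text{otherwise.}\end{cases}
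\]
By induction on $t$, the processor in position $e$ in round $t$ has address
\begin{equation}\label{eq:address}
\Gamma^{1-t}(e)\oplus\beta_t\quad\text{if }e<K,\qquad \Gamma^{1-t}(e)\quad\text{otherwise.}
\end{equation}

Write $\Gamma=I+N$, where $N$ is the right shift, and let $L$ be the least power of two with $L\ge d$. Then $\Gamma^L=I+N^L=I$. The table
\[
P_k=\Gamma^{-k}(2^d-1),\qquad 0\le k\le L,
\]
is computed in $O(d)$ steps from $P_L=2^d-1$ and $P_{k-1}=\Gamma(P_k)$. Since $\Gamma$ commutes with $N$,
\begin{equation}\label{eq:mask}
\Gamma^{-k}(2^b-1)=N^{d-b}P_{k\bmod L}\qquad(k\ge0,\ 0\le b\le d).
\end{equation}
This takes one table access and one shift. As $2^b=(2^{b+1}-1)\oplus(2^b-1)$, we also obtain $\Gamma^{-k}(2^b)$ in constant time for $b<d$.

A processor can therefore maintain $\beta_t$ for its own and the two adjacent groups in constant time per round. By~\eqref{eq:address}, it knows $\Gamma^{1-t}(e)$ for its own position $e$. The words $e\oplus(e-1)$ and $e\oplus(e+1)$ have the form $2^b-1$, and every other partner position has the form $2^b-1$ or $2^b$. So~\eqref{eq:address} and~\eqref{eq:mask} give the addresses of both partners in constant time.

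A processor that plays two twins does this work twice. In the case of few blocks, $d'$ replaces $d$, and all copies track their positions from the first round. In the copying rounds, partners differ in one address bit, and the block is the one that Algorithm~\ref{alg:gray} prescribes for round $d'$. We have shown the following.

\begin{theorem}\label{thm:local}
For every instance of Theorem~\ref{thm:exact} there is a round-optimal schedule that can be evaluated without communication. Given the three arrays above, which take $O(p)$ time to compute from the counts, a processor needs $O(\log p)$ preprocessing steps and $O(\log p)$ additional words. It then finds its two partners and the indices of the blocks to send and receive in $O(1)$ word operations per round.
\end{theorem}

\section{Open Problems}

The circulant pattern of~\cite{T22} has the advantage of being the same for all distributions. It cannot match Theorem~\ref{thm:exact} in general. The pattern cycles through $q=\ceiling{\log_2p}$ permutations. For each of the $q$ starting offsets, at most $2^t$ processors can reach a given processor within $t$ rounds. If $q2^t\le p-s$, all sources can be placed outside these sets, and then at least $n+t$ rounds are needed for every offset. For $s=p/2$ this gives $n+\log_2p-O(\log\log p)$ rounds, while the optimum is $n$. We do not know whether $n-1+q$ rounds with one block per message always suffice on the circulant pattern.

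The two bounds in Theorem~\ref{thm:bounded} differ by at most four rounds. Can the exact optimum be found in polynomial time? If a message of $x$ units costs $\alpha+\beta x$, the theorem gives time at most $(\ceiling{m/c}+D+2)(\alpha+\beta c)$ for every admissible $c$. We do not claim that the best choice of $c$ is optimal in that cost model, where it can pay to vary the message size between rounds. An experimental comparison with the packing algorithm also remains to be done.

\section{Summary}

In a fully connected, $1$-ported network with one block per message, allgather of $n$ blocks from $s<p$ sources takes exactly $n-1+\ceiling{\log_2(p/s)}$ rounds for every known distribution. Optimal schedules have a closed form based on the Gray code. After a scan of the counts and logarithmic preprocessing, each processor evaluates its part in constant time per round. When messages may carry up to $c$ units and some input is smaller than $c$, the quantity $\sum_r\min(1,m_r/c)$ takes the place of $s$ and, together with $m/c$ and $p$, determines the optimum within four rounds.

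\begin{thebibliography}{99}

\bibitem{BKS00}
A. Bar-Noy, S. Kipnis, and B. Schieber.
Optimal multiple message broadcasting in telephone-like communication systems.
\emph{Discrete Applied Mathematics}, 100:1--15, 2000.

\bibitem{BGRV98}
J.-C. Bermond, L. Gargano, A. A. Rescigno, and U. Vaccaro.
Fast gossiping by short messages.
\emph{SIAM Journal on Computing}, 27(4):917--941, 1998.

\bibitem{GS05}
P. Ganesan and M. Seshadri.
On cooperative content distribution and the price of barter.
In \emph{Proc.\ 25th IEEE International Conference on Distributed Computing Systems}, 2005.

\bibitem{Jia09}
B. Jia.
Process cooperation in multiple message broadcast.
\emph{Parallel Computing}, 35(12):572--580, 2009.

\bibitem{J20}
A. Jocksch, N. Ohana, E. Lanti, V. Karakasis, and L. Villard.
Optimised allgatherv, reduce\_scatter and allreduce communication in message-passing systems.
arXiv:2006.13112, 2020.

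\bibitem{JH89}
S. L. Johnsson and C.-T. Ho.
Optimum broadcasting and personalized communication in hypercubes.
\emph{IEEE Transactions on Computers}, 38(9):1249--1268, 1989.

\bibitem{KKW06}
S. Khuller, Y.-A. Kim, and Y.-C. Wan.
On generalized gossiping and broadcasting.
\emph{Journal of Algorithms}, 59(2):81--106, 2006.

\bibitem{KC95}
O.-H. Kwon and K.-Y. Chwa.
Multiple message broadcasting in communication networks.
\emph{Networks}, 26:253--261, 1995.

\bibitem{T22}
J. L. Tr\"aff.
(Poly)logarithmic time construction of round-optimal $n$-block broadcast schedules for broadcast and irregular allgather in MPI.
arXiv:2205.10072, 2022.

\bibitem{T24}
J. L. Tr\"aff.
Optimal broadcast schedules in logarithmic time with applications to broadcast, all-broadcast, reduction and all-reduction.
arXiv:2407.18004, 2024.

\bibitem{TR08}
J. L. Tr\"aff and A. Ripke.
Optimal broadcast for fully connected processor-node networks.
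\emph{Journal of Parallel and Distributed Computing}, 68(7):887--901, 2008.

\bibitem{Ring10}
J. L. Tr\"aff, A. Ripke, C. Siebert, P. Balaji, R. Thakur, and W. Gropp.
A pipelined algorithm for large, irregular all-gather problems.
\emph{International Journal of High Performance Computing Applications}, 24(1):58--68, 2010.

\bibitem{Y27}
R. Yang.
A theory of collective communications.
arXiv:2612.45381.

\end{thebibliography}

\end{document}
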